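# THE PRICE OF UNIVERSAL CONSISTENCY FOR LINEAR ESTIMATES IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Spiegelman and Sacks proved that window estimates are universally consistent and have a distribution-free rate for Lipschitz regression on a compact set. We construct linear estimates with both properties, at the optimal rate, for each Hölder smoothness $s$. They come within a logarithmic factor of the minimax risk of each individual design, and for $s>1$ no universally consistent linear estimate improves on that factor for all designs. For a kernel class in infinitely many binary variables the price is far higher: $L_r$-consistency for any one $r\ne2$ rules out polynomial rates for linear estimates, and we find the exponent of the best rate that remains.

*Key words and phrases.* Universal consistency, linear smoother, distribution-free rate, minimax risk.

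## 1. Introduction.

Suppose that a real variable $\theta$ is to be estimated from $X\in R^d$, and that their joint law is known only through independent copies $(\theta_i,X_i)$, $i=1,\dots,n$. Write $\delta(X)=E[\theta|X]$, and call the law $\mu$ of $X$ the design. A *linear* estimate is
$$\delta_n=\sum_{i=1}^nW_{ni}\theta_i,\tag{1.1}$$
where the weights are Borel functions of $X,X_1,\dots,X_n$. The weights are $L_r$-consistent at $\mu$ if $E|\delta_n-\delta(X)|^r\to0$ whenever $X$ has law $\mu$ and $E|\theta|^r<\infty$. Following Stone (1977), they are *universally consistent* if this holds for all $\mu$ and all $r\ge1$.

For a class $\mathcal F$, let $R_n(W,\mathcal F,\mu)$ be the supremum of $E(\delta_n-\delta(X))^2$ over laws with design $\mu$, $\delta\in\mathcal F$ and $\operatorname{Var}(\theta|X)\le1$. For $s>0$ put $\ell=\lceil s\rceil-1$. Let $\mathcal F_s$ consist of the functions on $R^d$ whose derivatives of orders $0,\dots,\ell$ are bounded by 1, those of order $\ell$ being Hölder with exponent $s-\ell$ and constant 1. Let $R_n^*(\mu)$ be the minimax risk over $\mathcal F_s$ among *all* estimates, including nonlinear ones that use knowledge of $\mu$.

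Universal consistency was established for nearest neighbor weights by Stone (1977), and for window weights by Devroye and Wagner (1980) and Spiegelman and Sacks (1980). The last paper also showed that the same weights have risk $O(n^{-2/(2+d)})$ on $\mathcal F_1$ for every compactly supported design. Thus, for Lipschitz functions, universal consistency costs nothing in the rate. Our question is what it costs for other classes.

The best rate on $\mathcal F_s$ for the uniform design is $n^{-2s/(2s+d)}$ (Stone (1982)). For $s>1$ it is usually reached by fitting polynomials, which is unstable under irregular designs, and Stone (1977) trimmed his local linear weights to make them consistent. Kohler (2000) obtained the optimal rate without a density, and Kohler (2002) obtained $L_2$-consistency of modified local polynomial fits for all designs, but those estimates are not linear; see also Györfi et al. (2002). The estimate of Forster and Warmuth (2002) is linear, but its guarantee is in $L_2$ only. Linke et al. (2022) require the design points to fill an interval.

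In Section 2 we construct, for each $s$, weights that are universally consistent (Theorem 1) and have risk $O(n^{-2s/(2s+d)})$ uniformly over designs on $[0,1]^d$. More precisely (Theorem 2), for every such design,
$$R_n(W,\mathcal F_s,\mu)\le C\,R_n^*(\mu)\Big[1+\log^+\frac{n^{-2s/(2s+d)}}{R_n^*(\mu)}\Big].\tag{1.2}$$
The weights do not depend on $\mu$. The logarithm can be dropped when $s\le1$. When $s>1$ it is necessary, for suitable designs and along a subsequence, for every universally consistent linear estimate (Theorem 3).

The situation changes when the number of variables is unbounded. Let $\mu_0$ be uniform on $[0,1]$, and let $\xi_1(X),\xi_2(X),\dots$ be the binary digits of $X$, coded as $\pm1$. For finite sets $S$ of positive integers put $\chi_S=\prod_{j\in S}\xi_j$ and $\lambda(S)=\sum_{j\in S}\log(j+1)$. For $a>\frac12$ let
$$\mathcal H_a=\Big\{\sum c_S\chi_S:\ \sum c_S^2e^{2a\lambda(S)}\le1\Big\}.\tag{1.3}$$
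This is a ball in the Hilbert space of a Gaussian kernel in the variables $\xi_j$, with polynomially growing length scales. Linear estimates that are $L_2$-consistent attain polynomial rates on it. Theorem 4 shows that for $1<r<\infty$, $r\ne2$, the best risk of an $L_r$-consistent linear estimate is $\exp\{-(\log n)^{\kappa}\}$, up to an arbitrarily small change in $\kappa$, where
$$\kappa=\frac{\pi-2\varphi}{\pi+2\varphi},\qquad\varphi=\arcsin\Big|1-\frac2r\Big|.\tag{1.4}$$
For example, $\kappa=\frac12$ when $r=4$. For $r=1$ the best order is $(\log n)^{-2a}$, and the window estimate attains it. So on this class no universally consistent linear estimate has a better rate than the window. All of these obstructions concern linear estimates only.

Several of our tools are borrowed. Choosing weights by convex optimization goes back to Sacks and Ylvisaker (1978). Lemma 1 iterates the maximal-volume argument of Auerbach's lemma, which Awerbuch and Kleinberg (2008) used in learning theory. Lemma 3 combines the usual local bandwidth, as in Gaïffas (2009), with the greedy selection of Mettu and Plaxton (2003). The angle $\varphi$ is familiar from the theory of spectral multipliers; see Hebisch, Mauceri and Meda (2004), Carbonaro and Dragičević (2017) and, on the discrete cube, Eskenazis and Ivanisvili (2020).

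In place of a covering number we use the following quantity. Distances are Euclidean.

**DEFINITION.** Given $x_0,\dots,x_n\in R^d$ and a nonempty $A\subset\{0,\dots,n\}$, let
$$\Gamma(A)=\min_Z\Big\{|Z|+\sum_{i\in A}\operatorname{dist}(x_i,Z)^{2s}\Big\},$$
the minimum being over nonempty finite sets $Z\subset R^d$.

Note that $\Gamma(A)$ increases with $A$, is continuous in the points, and lies between 1 and $|A|$.

## 2. Results.

Through Theorem 2, the positive constants $c,C$ depend only on $d$ and $s$ unless otherwise indicated. Put $D=\binom{d+\ell}{d}$ and $\beta=d/(2s+d)$, and let $B(x,t)$ denote a closed ball. By Theorem 1 of Stone (1977), weights are universally consistent if for every design, with some constants $C_1,C_2$,

$$
\begin{aligned}
&\text{(a) } E\textstyle\sum|W_{ni}|g(X_i)\le C_1Eg(X)\text{ for all }g\ge0,\\
&\text{(b) } \textstyle\sum|W_{ni}|\le C_2,\\
&\text{(c) } \textstyle\sum|W_{ni}|I_{\{\|X_i-X\|>b\}}\to0\text{ in probability for each }b>0,\\
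&\text{(d) } \textstyle\sum W_{ni}\to1\text{ in probability},\\
&\text{(e) } \max_i|W_{ni}|\to0\text{ in probability}.
\end{aligned}\tag{2.1}
$$

We treat $X,X_1,\dots,X_n$ symmetrically and predict each point from the others. For points $x_0,\dots,x_n$ and a matrix $w=(w_{ij})_{0\le i,j\le n}$, put
$$e_i=\sup_{f\in\mathcal F_s}\Big|f(x_i)-\sum_jw_{ij}f(x_j)\Big|+\Big(\sum_jw_{ij}^2\Big)^{1/2}+\sum_j|w_{ij}|\,\|x_i-x_j\|^s.\tag{2.2}$$
This is convex in $w$ and jointly continuous in $w$ and the points. For $t=1,\dots,n+1$ put $\eta_t^2=\max_{|A|\ge t}\Gamma(A)/|A|$.

**LEMMA 1.** *Let $v_i$, $i\in I$, be finitely many nonzero vectors in $R^D$, and let $q$ be a positive integer. There is a set $J\subset I$ with $|J|\le qD$ such that each $v_i$, $i\notin J$, equals $\sum_{j\in J}w_{ij}v_j$ with all $|w_{ij}|\le1/q$.*

**PROOF.** From the $v_i$ select a basis of their span having the largest volume. By Cramer's rule, the coordinates of every $v_i$ in this basis are at most 1 in absolute value. Remove the basis and repeat with the remaining vectors, $q$ times in all or until none remain. Let $J$ be the set of removed indices. A surviving vector has $q$ expansions with disjoint supports, and we take their average. ∎

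**LEMMA 2.** *There is $C_0=C_0(d,s)$ such that, for any $x_0,\dots,x_n$, some matrix $w$ with zero diagonal satisfies*
$$\max_i\sum_j|w_{ij}|\le D,\qquad\sum_ie_i^r\le C_0^r\sum_t\eta_t^r\quad\text{for all }r\ge1,\tag{2.3}$$
$$\max_j\sum_i|w_{ij}|\le16D.\tag{2.4}$$

**PROOF.** The matrices with zero diagonal that satisfy (2.3) form a compact convex set $\mathcal K$. The column sums in (2.4) are convex functions of $w$. By the minimax theorem it is therefore enough to find, for any given $g_0,\dots,g_n\ge0$, a matrix in $\mathcal K$ with
$$\sum_{i,j}|w_{ij}|g_j\le16D\sum_jg_j.\tag{2.5}$$

We fill in the rows in rounds. Let $A_k$ index the rows not yet filled at round $k$, starting with $A_0=\{0,\dots,n\}$. Put $M_k=|A_k|$ and $\varepsilon_k^2=\Gamma(A_k)/M_k$. If $4D\varepsilon_k^2>1$, set all the remaining rows to zero and stop. For those rows $e_i\le1\le C\varepsilon_k$.

Otherwise let $Z$ attain $\Gamma(A_k)$. Put aside the $i\in A_k$ with $\operatorname{dist}(x_i,Z)^{2s}>8\varepsilon_k^2$, of which there are at most $M_k/8$. Also put aside the $\lfloor M_k/8\rfloor$ members of $A_k$ with the largest $g_i$. Group the rest according to a nearest point of $Z$. There are at most $|Z|\le M_k\varepsilon_k^2$ groups.

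In each group apply Lemma 1, taking for $v_i$ the vector of monomials of degree at most $\ell$ at $x_i$, and
$$q=\lfloor1/(4D\varepsilon_k^2)\rfloor\ge1/(8D\varepsilon_k^2).$$
This fills the rows of the group members outside $J$. Let $A_{k+1}$ consist of the indices put aside together with all the sets $J$. Then
$$M_{k+1}\le M_k/8+M_k/8+qDM_k\varepsilon_k^2\le M_k/2,$$
so the process ends.

A row filled in this way has zero diagonal entry, absolute sum at most $D$, and sum of squares at most $D/q\le8D^2\varepsilon_k^2$. It reproduces polynomials of degree $\ell$. All points of its group satisfy $\|x-z\|^s\le\sqrt8\,\varepsilon_k$ for one $z\in Z$. Taylor expansion about $z$ now gives $e_i\le C_0\varepsilon_k$.

Rows filled in rounds with $M_k\ge t$ thus have $e_i\le C_0\eta_t$, and fewer than $t$ rows are filled in the other rounds. So the $t$th largest $e_i$ is at most $C_0\eta_t$, and $w\in\mathcal K$.

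Finally, let $g^*(u)$ be the $(\lfloor u\rfloor+1)$th largest of all the $g_j$. Every column used in round $k$ has $g_j\le g^*(M_k/8)$. The left side of (2.5) is therefore at most
$$D\sum_kM_k\,g^*(M_k/8)\le16D\sum_k\int_{M_k/16}^{M_k/8}g^*(u)\,du.$$
The intervals do not overlap, and (2.5) follows. ∎

Among the matrices described in Lemma 2, let $w(x_0,\dots,x_n)$ minimize $\sum w_{ij}^2$. The minimizer is unique, so permuting the points permutes its rows and columns in the same way. The constraints are closed and bound $w$, so the minimum value is lower semicontinuous in the points. Hence the minimizer has a Borel graph and is a Borel function. Our weights are
$$W_{ni}=w_{0i}(X,X_1,\dots,X_n).\tag{2.6}$$

**LEMMA 3.** *Let $\Gamma_n$ be the value of $\Gamma(\{0,\dots,n\})$ at $X,X_1,\dots,X_n$. For every design on $R^d$, $E\Gamma_n=o(n)$ and $E\Gamma_n\le CnR_n^*(\mu)$.*

**PROOF.** Put
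$$\rho(x)=\min\big(1,\ \inf\{t>0:\ n\mu(B(x,t))t^{2s}\ge1\}\big).$$
Then $\rho\ge n^{-1/(2s)}$ and $|\rho(x)-\rho(y)|\le\|x-y\|$. Let $d\nu=n\rho^{2s}d\mu$ and $V=\nu(R^d)$. Since $\rho\to0$ at each point of the support of $\mu$, we have $V=o(n)$. We show that $E\Gamma_n\le CV$ and $V\le CnR_n^*(\mu)$.

Suppose $\rho(x)<1$. Starting at $y=x$, move to a point of $B(y,\rho(y))$ at which $\rho<\rho(y)/2$, for as long as there is one. The final ball $B(y,\rho(y))$ lies in $B(x,2\rho(x))$. It has $\mu$-measure at least $\rho(y)^{-2s}/n$, and $\rho\ge\rho(y)/2$ on it. Hence $\nu(B(x,2\rho(x)))\ge4^{-s}$.

Now select, one at a time, points $z$ with $\rho(z)<1$ whose balls $B(z,2\rho(z))$ are disjoint. At each step take $\rho(z)$ at most twice the infimum over the points still eligible. This stops after at most $4^sV$ steps, and then every $x$ with $\rho(x)<1$ is within $6\rho(x)$ of a selected point. Let $Z$ consist of the selected points and those of $X,X_1,\dots,X_n$ at which $\rho=1$. This gives $E\Gamma_n\le CV$.

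For the other inequality take a maximal family of disjoint balls $B(z,\rho(z)/20)$. Because $\rho$ is Lipschitz, the balls $B(z,\rho(z)/4)$ cover $R^d$. If two of the balls $B(z,\rho(z)/2)$ meet, their radii differ by a factor of at most 3, so each meets at most $C$ others. There is therefore a finite subfamily for which the balls $B(z,\rho(z)/2)$ are disjoint and $\sum\nu(B(z,\rho(z)/4))\ge cV$.

Fix a smooth $\phi$ with $0\le\phi\le1$, equal to 1 on $B(0,\frac14)$ and to 0 off $B(0,\frac13)$. Put $f_z(x)=c\rho(z)^s\phi((x-z)/\rho(z))$. For small $c$, all sums $\sum\pm f_z$ belong to $\mathcal F_s$, and $n\int f_z^2d\mu\le\frac14$ by the definition of $\rho$. With standard normal errors, two samples whose regression functions differ in one sign are at Kullback–Leibler distance at most $\frac12$. Assouad's lemma (Tsybakov (2009), Section 2.7) gives
$$R_n^*(\mu)\ge c\sum_z\int f_z^2\,d\mu\ge cV/n.\qquad∎$$

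**THEOREM 1.** *For each $s>0$, the weights (2.6) satisfy (2.1) for every design on $R^d$, with $C_1=16D$ and $C_2=D$. They are therefore universally consistent.*

**PROOF.** Condition (b) is part of (2.3). Interchanging $X$ and $X_i$ in the $i$th term and using (2.4), we get
$$E\sum_i|w_{0i}|g(X_i)=E\Big[g(X)\sum_i|w_{i0}|\Big]\le16D\,Eg(X),$$
which is (a). By exchangeability and (2.3),
$$Ee_0^r\le\frac{C_0^r}{n+1}\sum_{t=1}^{n+1}E\eta_t^r.\tag{2.7}$$
Since $E\eta_t^2\le\min(1,E\Gamma_n/t)$, Lemma 3 shows that $Ee_0^2\to0$. The first term of (2.2), with $f=1$, then gives (d). The second gives (e), and the third gives (c). ∎

**THEOREM 2.** *Use the weights (2.6).*

(a) *For every design on $[0,1]^d$, (1.2) holds, and $R_n(W,\mathcal F_s,\mu)\le Cn^{-2s/(2s+d)}$.*

(b) *For such designs, if $2\le r<2+d/s$, $\delta\in\mathcal F_s$ and $E[|\theta-\delta(X)|^r|X]\le1$, then*
$$E|\delta_n-\delta(X)|^r\le C(d,s,r)\,n^{-rs/(2s+d)}.$$

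(c) *For every design on $R^d$, $R_n(W,\mathcal F_s,\mu)\le CR_n^*(\mu)\log(2n)$.*

**PROOF.** Given $X,X_1,\dots,X_n$, the mean squared error is at most $e_0^2$. Put $N=nR_n^*(\mu)$. By Lemma 3, $E\eta_t^2\le CN/t$, and (c) follows from (2.7).

For points in the unit cube, taking $Z$ to be a grid shows that $\Gamma(A)\le C|A|^\beta$. Hence $\eta_t^2\le Ct^{\beta-1}$, and
$$nR_n(W,\mathcal F_s,\mu)\le C\sum_{t=1}^{n+1}\min(t^{\beta-1},N/t).$$
The sum is at most $Cn^\beta$. Splitting it at $t=N^{1/\beta}$ shows that it is also at most $CN[1+\log^+(n^\beta/N)]$. This proves (a).

In (b), the Marcinkiewicz–Zygmund and Minkowski inequalities bound the conditional $r$th moment of the error by a constant times $e_0^r$. Now use (2.7) and $\eta_t\le Ct^{-s/(2s+d)}$, noting that $rs/(2s+d)<1$. ∎

**REMARK.** When $s\le1$ the logarithm can be avoided. Group all the points by a set $Z$ attaining $\Gamma_n$, and predict each point by the average of the others in its group, or by 0 if it is alone. Rows and columns have sums at most 1, and $\sum e_i^2\le C\Gamma_n$. Taking the matrix of least norm with these properties, the same proofs give universally consistent weights with risk at most $CR_n^*(\mu)$ for every $\mu$.

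We turn to lower bounds. From now on constants may also depend on the exponents and on the weights under discussion, but not on $n$. Norms and inner products of functions are taken with respect to the design.

**LEMMA 4.** *Let the weights be $L_r$-consistent at $\mu$, where $1\le r<\infty$. There is a $K$ such that, for all large $n$,*
$$T_nf(x)=E\Big[\sum W_{ni}f(X_i)\,\Big|\,X=x\Big]$$
*defines an operator of norm at most $K$ on $L_r(\mu)$. If $\mathcal F$ is a nonempty class of bounded functions and $R=R_n(W,\mathcal F,\mu)$, then*
$$\sup_{f\in\mathcal F}\|T_nf-f\|_2^2\le R,\qquad\sum_j\|T_nu_j\|_2^2\le nR\tag{2.8}$$
*for any orthonormal system of bounded functions $u_j$.*

**PROOF.** Consider the sets
$$\Big\{f\in L_r(\mu):\ E\Big|\sum W_{ni}f(X_i)\Big|^r\le k\ \text{ for all }n\ge k\Big\},\qquad k=1,2,\dots.$$
They are convex and symmetric, and they are closed by Fatou's lemma. Consistency for $\theta=f(X)$ shows that they cover $L_r(\mu)$. By Baire's theorem one of them contains a ball about 0. Jensen's inequality then gives the bound $K$, and also the first part of (2.8).

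Taking independent errors of variance 1 shows that $E\sum W_{ni}^2\le R$. If $R$ is finite, $T_n$ acts on bounded functions through the kernel $\sum_iE[W_{ni}|X=x,X_i=y]$. Its squared norm in $L_2(\mu\times\mu)$ is at most $nE\sum W_{ni}^2$. Bessel's inequality gives the second part. ∎

**THEOREM 3.** *Let $s>1$, and let $N_n$ be integers with $N_n\to\infty$ and $N_n=o(n^\beta)$. There are a design $\mu$ on $[0,1]^d$ and a sequence $n_1<n_2<\cdots$ along which $R_n^*(\mu)\asymp N_n/n$, with the following property. Any weights that are $L_{r_1}$- and $L_{r_2}$-consistent at $\mu$, for some $1\le r_1<2<r_2<\infty$, satisfy*
$$R_n(W,\mathcal F_s,\mu)\ge c\,\frac{N_n}n\log\frac{n^\beta}{N_n}\tag{2.9}$$
*for $n=n_k$ and all large $k$.*

**PROOF.** Take disjoint open cubes $Q_1,Q_2,\dots$ in $(0,1)^d$, and put $n_0=1$. At stage $k$ write $N=N_n$, with $n$ still to be chosen. Place in $Q_k$ a total of $N$ disjoint balls $B(z,h)$, where $h=c_kN^{-1/d}\le1$. Let $v$ be the first coordinate vector, and put mass
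$$4^jh^{-2s}/n\quad\text{at}\quad x_{zj}=z+2^{-j-1}hv,\qquad j=1,\dots,J.$$
Here $J$ is the largest integer for which the total mass of the stage is at most $2^{-k}/n_{k-1}$.

Up to factors not depending on $n$, we have $4^J\asymp(n^\beta/N)^{1/\beta}$. So we may choose $n=n_k>n_{k-1}$ so large that $J\ge\frac12\log(n^\beta/N)\ge1$ and $N$ exceeds the number of atoms in the earlier stages. The mass left after all stages goes to the origin.

Fix $n=n_k$. Consider the space spanned by the indicators of the origin and of the earlier atoms, together with the polynomials of degree $\ell$ restricted to each of the $N$ balls. Its dimension is at most $(D+1)N$. The later stages have mass at most $1/n$. Since $s>1$, the squared distance from any $f\in\mathcal F_s$ to this space is at most
$$\frac{CN}n\sum_j4^{j(1-s)}+\frac1n\le\frac{CN}n.$$
Estimate the coefficient of each member $u$ of an orthonormal basis by $n^{-1}\sum\theta_iu(X_i)$, which has variance at most $2/n$. This shows that $R_n^*(\mu)\le CN/n$.

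Now let $u_{zj}$ be the indicator of $x_{zj}$, normalized in $L_2(\mu)$, and put $t_{zij}=\langle T_nu_{zj},u_{zi}\rangle$. For $r=r_1$ and $r=r_2$, Lemma 4 and Hölder's inequality give
$$|t_{zij}|\le K\,4^{(j-i)(1/r-1/2)}.$$
Thus $t_{zij}$ decreases geometrically in $|i-j|$. There is an $L$, not depending on $k$, such that $\sum_{j:|i-j|>L}|t_{zij}|\le\frac14$ for all $z,i$. With $R=R_n(W,\mathcal F_s,\mu)$, the Cauchy–Schwarz inequality and (2.8) give
$$\sum_{z,i,j}t_{zij}\le\tfrac14NJ+\big((2L+1)NJ\cdot nR\big)^{1/2}.\tag{2.10}$$

Put $f_z(z+hy)=2c_0h^sy_1\phi(y)$, with $\phi$ as in Lemma 3. For small $c_0$, every $f=\sum_z\pm f_z$ belongs to $\mathcal F_s$. As an element of $L_2(\mu)$, $f_z=c_0n^{-1/2}\sum_ju_{zj}$, so $\|f\|_2^2=c_0^2NJ/n$.

If $R\ge\frac14\|f\|_2^2$, then (2.9) holds. If not, (2.8) gives $\langle T_nf,f\rangle\ge\frac12\|f\|_2^2$ for all choices of signs. Averaging over the signs, $\sum t_{zij}\ge\frac12NJ$. By (2.10), $nR\ge NJ/(16(2L+1))$, and again (2.9) holds.

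Finally, apply (2.9) to the weights (2.6) and compare with (1.2). It follows that $nR_n^*(\mu)/N_n$ is bounded away from zero along $n_k$. ∎

For the remaining results the design is $\mu_0$. For $1<r<\infty$, $r\ne2$, put $\gamma=\pi/(2\varphi)>1$, so that $\kappa=(\gamma-1)/(\gamma+1)$. We need a version of the two-constants theorem.

**LEMMA 5.** *Let $h$ be holomorphic with $|h|\le1$ on the half-disc $\{|u|<1,\ \operatorname{Re}u>0\}$. Let $0<x,y\le\frac12$ and $A>0$. If $|h|\le e^{-A}$ on $[x/2,x]$, then*
$$|h(y)|\le\exp\{-cA\min(x/y,\,y/x)\},$$
*where $c$ is an absolute constant.*

**PROOF.** The Green function of the half-disc with real pole $t$ is
$$g(u,t)=\log\Big|\frac{(u+t)(1-tu)}{(u-t)(1+tu)}\Big|.$$
The function $U(u)=\int_{x/2}^xg(u,t)\,dt/t$ is harmonic off $[x/2,x]$ and vanishes on the boundary of the half-disc. It is at most $\int_0^\infty\log|(1+t)/(1-t)|\,dt/t=\pi^2/2$. By the maximum principle, $\log|h|\le-2AU/\pi^2$.

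For $t\in[x/2,x]$ put $v=\min(y/t,t/y)$. Since $yt\le v/4$,
$$g(y,t)=2\operatorname{artanh}v-2\operatorname{artanh}(yt)\ge v\ge\tfrac12\min(x/y,\,y/x).$$
Integration over $t$ finishes the proof. ∎

**LEMMA 6.** *Let $1<r<\infty$, $r\ne2$. Let $T$ be an operator of norm at most $K$ on $L_r(\mu_0)$, and put $t_S=\langle T\chi_S,\chi_S\rangle$. Let $m=\lceil\Lambda^3\rceil$, and let $S$ range over the subsets of $\{1,\dots,m\}$. Suppose that, for some real $k>0$,*
$$\sum_St_S^2\le e^\Lambda,\qquad|1-t_S|\le e^{-k}\quad\text{whenever }|S|\le k.$$
*Then $k\le C\Lambda^\kappa$, provided $\Lambda\ge\Lambda_0$. Here $C$ and $\Lambda_0$ depend only on $r$ and $K$.*

**PROOF.** Enlarging $K$, assume that $K\ge1$ and that it bounds the norm of $T$ on complex functions. The hypothesis persists when $k$ is decreased, and $\kappa<1$, so it is enough to treat $k\le\Lambda$. Put
$$G(\zeta)=(1+\zeta/m)^{-m}\sum_St_S(\zeta/m)^{|S|}.$$
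We first show that, for large $\Lambda$,
$$|G(\zeta)|\le2K\qquad\text{if }|\arg\zeta|\le\varphi,\quad|\zeta|\le24\Lambda.\tag{2.11}$$

For complex $z=z_1+iz_2$ and $y\in\{-1,1\}^m$, let $f_{z,y}=\prod_{j\le m}(1+zy_j\xi_j/\sqrt m)$. Averaging over $y$ gives
$$\operatorname{Ave}_y\int(Tf_{z,y})f_{w,y}\,d\mu_0=\sum_St_S(zw/m)^{|S|}.\tag{2.12}$$
The factors of $f_{z,y}$ are independent, and the norm of each is an even smooth function of $z/\sqrt m$ near 0. Taylor expansion gives
$$\log\|f_{z,y}\|_r=\tfrac12\big[(r-1)z_1^2+z_2^2\big]+O(|z|^4/m).$$
Let $r'=r/(r-1)$ and choose $w=(r-1)z_1-iz_2$. Then
$$\zeta=zw=(r-1)z_1^2+z_2^2+i(r-2)z_1z_2,$$
and $|z|^2+|w|^2\le C|\zeta|$. Consequently
$$\log\big(\|f_{z,y}\|_r\|f_{w,y}\|_{r'}\big)=\operatorname{Re}\zeta+O(|\zeta|^2/m)=\log|1+\zeta/m|^m+O(|\zeta|^2/m).$$
As $z$ varies, $\zeta$ fills the sector about the positive axis whose half-angle has tangent $|r-2|/(2\sqrt{r-1})$. That half-angle is $\varphi$. Since $\Lambda^2/m\to0$, Hölder's inequality in (2.12) proves (2.11).

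For real $\zeta>0$, $G(\zeta)=Et_S$, where the random set $S$ contains each $j\le m$ independently with probability $\zeta/(m+\zeta)$. If $\zeta\le k/4$, then $P(|S|>k)\le e^{-k+(e-1)\zeta}\le e^{-k/2}$. Since $|t_S|\le K$,
$$|1-G(\zeta)|\le3Ke^{-k/2},\qquad0<\zeta\le k/4.\tag{2.13}$$
If $\zeta\le m$, no set has probability above $(1+\zeta/m)^{-m}\le e^{-\zeta/2}$. By the Cauchy–Schwarz inequality,
$$|G(\zeta)|\le e^{\Lambda/2-\zeta/4}\le e^{-\Lambda},\qquad6\Lambda\le\zeta\le12\Lambda.\tag{2.14}$$

The change of variable $u=(\zeta/24\Lambda)^\gamma$ maps the interior of the region in (2.11) onto the half-disc. Regard $G$ as a function of $u$. Apply Lemma 5 to $G/(2K)$ with $x=2^{-\gamma}$, using (2.14). It gives $|G(y)|\le\frac12$ at $y=B/\Lambda$, if the constant $B$ is large enough. Hence $|1-G(y)|\ge\frac12$.

Now take $x=(k/96\Lambda)^\gamma$, which corresponds to $\zeta=k/4$. If $y\le x$, then (2.13) gives $k\le C$. If $y>x$, then Lemma 5, applied to $(1-G)/(3K)$, gives $kx/y\le C$. This says that $k^{\gamma+1}\le C\Lambda^{\gamma-1}$. ∎

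**THEOREM 4.** *Let $a>\frac12$, and write $R_n=R_n(W,\mathcal H_a,\mu_0)$.*

(a) *For each $\alpha<2a/(2a+1)$ there are weights, $L_2$-consistent at every design on $R$, with $R_n=O(n^{-\alpha})$.*

(b) *Let $1<r<\infty$, $r\ne2$, and let $\kappa$ be given by (1.4). Any weights that are $L_r$-consistent at $\mu_0$ satisfy, for large $n$,*
$$R_n\ge\exp\{-C(\log n)^\kappa\log\log n\}.$$
*For each $\kappa'<\kappa$ there are weights, $L_r$-consistent at every design on $R$, with $R_n\le\exp\{-(\log n)^{\kappa'}\}$ for large $n$.*

(c) *Any weights that are $L_1$-consistent at $\mu_0$ satisfy $R_n\ge c(\log n)^{-2a}$ for large $n$. The window estimate with radius $n^{-1/2}$, which is universally consistent, has $R_n=O((\log n)^{-2a})$.*

**PROOF.** For $\sigma>1$,
$$\sum_Se^{-\sigma\lambda(S)}=\prod_j\big(1+(j+1)^{-\sigma}\big)<\infty.\tag{2.15}$$
In particular, $\mathcal H_a$ is uniformly bounded.

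*Lower bounds.* We may assume $R_n<1$. Put $t_S=\langle T_n\chi_S,\chi_S\rangle$. Since $e^{-a\lambda(S)}\chi_S\in\mathcal H_a$, Lemma 4 gives, for $S\subset\{1,\dots,m\}$,
$$\sum t_S^2\le nR_n\le n,\qquad|1-t_S|\le R_n^{1/2}(m+1)^{a|S|}.\tag{2.16}$$
In particular $R_n>0$. In (b), Lemma 6 applies with $\Lambda=\log n$ and
$$k=\frac{\log(1/R_n)}{2+2a\log(m+1)},$$
and its conclusion is the stated bound.

In (c), take $K\ge1$, $m=\lceil64K^2\log n\rceil$ and $H=\sum_{S\subset\{1,\dots,m\}}t_S\chi_S$. For $y\in\{-1,1\}^m$ the function $P_y=\prod_{j\le m}(1+y_j\xi_j)$ has $L_1$ norm 1. For any function $g$ of $\xi_1,\dots,\xi_m$,
$$\int Hg\,d\mu_0=\operatorname{Ave}_y\int(T_nP_y)\,g(y_1\xi_1,\dots,y_m\xi_m)\,d\mu_0.$$
So $\|H\|_1\le K$, while $\|H\|_2^2\le n$. Let $U=\sum_{j\le m}\xi_j$. Splitting according to whether $|U|\le m/(4K)$ and using Hoeffding's inequality, we get for large $n$
$$\sum_{j\le m}t_{\{j\}}=\int HU\,d\mu_0\le\frac m4+m\sqrt{2n}\,e^{-m/(64K^2)}<\frac m2.$$
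Hence some $t_{\{j\}}$ is less than $\frac12$, and (2.16) gives $R_n\ge\frac14(m+1)^{-2a}$.

*The window estimate.* Spiegelman and Sacks (1980) show that the window weights with radius $n^{-1/2}$ satisfy (2.1). The proof of their Theorem 2 shows that noise and empty windows contribute $O(n^{-1/2})$ to the risk.

Write $\delta=f_1+f_2$, where $f_1$ is the conditional expectation of $\delta$ given the first $m=\lfloor\frac14\log_2n\rfloor$ digits. The bounded function $f_1$ is constant on the window about $X$, except with probability $O(n^{-1/4})$. By Jensen's inequality and (2.1)(a), $f_2$ contributes at most $C\|f_2\|_2^2\le C(m+2)^{-2a}$. This completes (c).

*The other upper bounds at $\mu_0$.* We use weights of the form
$$W_{ni}=\frac1n\sum_S\psi_n(\lambda(S))\,\chi_S(X)\chi_S(X_i).\tag{2.17}$$
For (a), let $\psi_n(\lambda)$ be the indicator of $e^\lambda\le n^{1/(2a+\sigma)}$, where $\sigma>1$. By (2.15) there are $O(n^{\sigma/(2a+\sigma)})$ terms, each contributing variance at most $E\theta^2/n$. So the weights are $L_2$-consistent at $\mu_0$, and $R_n=O(n^{-2a/(2a+\sigma)})$. Take $\sigma$ close to 1.

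For (b), define $\mathcal L\chi_S=\lambda(S)\chi_S$. The operator $e^{-t\mathcal L}$ averages over independent redrawing of the digits, the $j$th with probability $1-(j+1)^{-t}$. These operators form a self-adjoint semigroup of contractions on every $L_p$. For any such semigroup and any $\varphi'\in(\varphi,\pi/2)$, Carbonaro and Dragičević (2017) proved that
$$\|\psi(\mathcal L)\|_{L_r\to L_r}\le C(r,\varphi')\big(|\psi(0)|+\sup|\psi|\big)\tag{2.18}$$
whenever $\psi$ is bounded and holomorphic on the sector $|\arg\lambda|<\varphi'$.

Let $\Psi(u)=c\int_u^\infty e^{-v-1/v}\,dv/v$, with $c$ chosen so that $\Psi(0)=1$. Integration along circular arcs extends $\Psi$ to a bounded holomorphic function on $\operatorname{Re}u>0$. For $u>0$ we have $\Psi(u)\le Ce^{-u}$ and $1-\Psi(u)=\Psi(1/u)$.

Choose $\gamma'\in(1,\gamma)$ with $(\gamma'-1)/(\gamma'+1)>\kappa'$, and put
$$\psi_n(\lambda)=\Psi\big((\lambda/\tau)^{\gamma'}\big),\qquad\tau^{\gamma'/(\gamma'-1)}=\epsilon\log n.$$
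By (2.18) with $\varphi'=\pi/(2\gamma')$, the operators $T_n=\psi_n(\mathcal L)$ are uniformly bounded on $L_r$. They converge to the identity on each $\chi_S$, and hence on all of $L_r$. By (2.15),
$$n|W_{ni}|\le C\sup_{\lambda\ge0}e^{2\lambda-(\lambda/\tau)^{\gamma'}}\le Cn^{C\epsilon},$$
with $C$ independent of $\epsilon$. The Marcinkiewicz–Zygmund inequality, applied given $X$, yields
$$\big(E|\delta_n-T_n\delta(X)|^r\big)^{1/r}\le Cn^{C\epsilon-\min(1/2,\,1-1/r)}\big(E|\theta|^r\big)^{1/r}.$$
For small $\epsilon$ this proves $L_r$-consistency at $\mu_0$. The same calculation with second moments shows that the variance part of $R_n$ is $O(n^{-1/2})$. The $L_2$ norm of the bias on $\mathcal H_a$ is at most
$$C\sup_{\lambda>0}e^{-a\lambda-(\tau/\lambda)^{\gamma'}}\le C\exp\{-c(\log n)^{(\gamma'-1)/(\gamma'+1)}\},$$
which gives the rate in (b).

*Other designs.* Extend the digits periodically to $R$. Use (2.17) when the empirical distribution function of $X_1,\dots,X_n$ is uniformly within $n^{-1/4}$ of that of $\mu_0$, and use the window weights otherwise.

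At $\mu_0$ both estimates are $L_r$-consistent, so the combination is too. The window is used with probability at most $2e^{-2\sqrt n}$, and its conditional risk on $\mathcal H_a$ is bounded. The rates are therefore unchanged.

At any other design, (2.17) is used with exponentially small probability, even conditionally on $X$ and any one pair $(\theta_i,X_i)$. The weights (2.17) are at most 1 in absolute value for large $n$. Their contribution to the $r$th moment of the error is thus $O(n^re^{-cn})E|\theta|^r$, and consistency follows from that of the window. ∎

**REMARK.** Lemma 6 also bears on the uniform approximation property of $L_r$, for $1<r<\infty$, $r\ne2$. Fix $K$. With $m$ and $C$ as in the lemma, let $F$ be the span of the $\chi_S$ with $S\subset\{1,\dots,m\}$ and $|S|\le2C\Lambda^\kappa$. Then $\log\dim F=O(\Lambda^\kappa\log\Lambda)$.

Suppose $T$ has norm at most $K$ and rank $M$, and is the identity on $F$. By Auerbach's lemma, $T$ is a sum of $M$ operators $g\otimes f$ with $\|f\|_r\|g\|_{r'}\le K$. One of $r,r'$ exceeds 2, so Bessel's inequality gives $(\sum t_S^2)^{1/2}\le KM$. Lemma 6 then forces $M\ge e^{\Lambda/2}/K$.

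Thus, whatever $K$ is, the rank needed to reproduce a subspace of $L_r$ is not bounded by any power of its dimension. For $r=1$ an exponential lower bound is due to Figiel, Johnson and Schechtman (1988). For $1<r<\infty$ the earlier lower bounds known to us are polynomial (Bourgain (1992)).
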